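# The Sum Rate of Empirical Coordination with Two Descriptions Is Not Additive

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study empirical coordination with two descriptions when the links also serve an independent companion source. Joint coding can beat the best separate codes, even when one source is a fair coin under Hamming distortion. With a lossless central decoder, the coin alone needs excess rate at equal side distortions below $(\sqrt2-1)/2\approx0.2071$. We show that suitable companions make this excess arbitrarily small down to $0.2005$, and that none can do so below $1/5$. For arbitrary finite alphabets, we give a condition that must hold if no companion can undercut the Zhang–Berger sum rate. For a lossless central decoder and exactly prescribed side joint types, we prove that no companion can undercut the El Gamal–Cover sum rate if and only if an auxiliary variable of Ozarow's type exists.

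## I. Introduction

A network that sends multiple descriptions usually carries more than one stream. Each stream pays for its protection against packet loss with redundancy between its descriptions. If the streams are independent, one may expect that each must pay for itself. We show that one stream can use the redundancy of another, and we study when this happens.

The multiple description problem was formalized in [4]. The standard inner bounds are due to El Gamal and Cover (EGC) [5] and to Zhang and Berger (ZB) [6]. Ahlswede [7] solved the case of no excess rate. Ozarow [8] solved the quadratic Gaussian case by introducing a noisy version of the source given which the side reconstructions are independent. Song, Shao and Chen [9] developed this device for general sources. For a fair coin with lossless central reconstruction and no excess rate, Witsenhausen and Wyner [10] proved that equal side distortions must be at least $1/5$. Berger and Zhang [11] then found the exact threshold $(\sqrt2-1)/2$.

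Recently, Brolin, Chen and Liu [12] showed that a two-letter code can beat the ZB bound. Their result is a failure of additivity for that formula. Our question concerns the optimal rates, in which every multi-letter gain available to either source alone is already counted.

Empirical coordination [3] prescribes the joint type of the state and the action. Mylonakis, Stavrou and Skoglund added a total variation tolerance in [2], and carried the EGC and ZB bounds over to this setting in [1]. They gave no converse.

We measure a coordination task by its *marginal sum rate*, the least increase in sum rate caused by adding it to an independent task. The notion is analogous to the potential capacities of Winter and Yang [13]. We obtain three kinds of results.

- **The optimal sum rate is not additive.** For the fair coin, the threshold for zero marginal excess rate lies in $[0.2,\,0.2005]$. Thus a companion breaks the Berger–Zhang threshold, and the older constant of Witsenhausen and Wyner is within $0.0005$ of the truth.
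- **Ozarow's device is necessary as well as sufficient.** With a lossless central decoder and exact side targets, the marginal sum rate equals the EGC sum rate precisely when an Ozarow variable exists. A weaker necessary condition holds for every finite task and for the ZB bound.
- **The ZB bound is undercut for the fair coin at every distortion strictly between $0$ and $(\sqrt2-1)/2$.** Hence no converse that remains valid next to every companion can prove that bound optimal there.

We know of no earlier proof of these statements. We do not determine the sum rate of the fair coin alone, and we do not close the gap between $0.2$ and $0.2005$.

## II. Definitions

All alphabets are finite and logarithms are natural. We write $\mathbf Y=(Y_1,Y_2,Y_{12})$.

**Definition 1 (Task).** A task $\mathsf S$ consists of a source PMF $p_0$ on $\mathbb X$ and, for $i=1,2,12$, a nonempty closed convex set $\mathcal C_i$ of PMFs on $\mathbb X\times\mathbb Y_i$ with first marginal $p_0$. The central decoder is *lossless* if $\mathcal C_{12}$ contains only the law with $Y_{12}=X$. The side targets are *exact* if $\mathcal C_1$ and $\mathcal C_2$ are singletons.

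**Definition 2 (Sum rate).** A code maps the i.i.d. sequence $X^n$ to indices $M_1,M_2$ of rates $R_1,R_2$. The actions $Y_1^n,Y_2^n,Y_{12}^n$ are functions of $M_1$, $M_2$ and $M=(M_1,M_2)$, respectively. A rate pair is achievable if, along a sequence of codes, the expected joint type of $(X^n,Y_i^n)$ approaches $\mathcal C_i$ for each $i$. The infimum of $R_1+R_2$ over achievable pairs is $R(\mathsf S)$.

The model of [1] is the case in which the $\mathcal C_i$ are total variation balls of radii $\Delta_i$ around one target. Its criterion, which bounds the expected total variation, implies ours by convexity. Conversely, repeating a code makes the type concentrate at its mean. The two criteria therefore give the same closed region.

We write $\mathsf B_\Delta$ for the case of a uniform binary source, the target $Y=X$, and radii $\Delta_1=\Delta_2=\Delta$, $\Delta_{12}=0$. Here total variation equals Hamming distortion. Put $\Delta^*=(\sqrt2-1)/2$.

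**Definition 3 (Marginal sum rate).** In the product $\mathsf S\otimes\mathsf T$, the two sources are independent and are encoded together. Each decoder outputs an action for each task and must meet both requirements. Let $\mathsf S^k$ be the $k$-fold product. Define
$$\underline R(\mathsf S)\triangleq\inf_{k\ge1,\ \mathsf T}\ \frac{R(\mathsf S^k\otimes\mathsf T)-R(\mathsf T)}{k}.$$

**Definition 4 (Inner bounds).** A law $P$ of $(X,U,\mathbf Y)$ is *admissible* if $P_{XY_i}\in\mathcal C_i$ for each $i$. Its cost is
$$\Gamma(P)\triangleq I(X;U)+I(X;U,\mathbf Y)+I(Y_1;Y_2|U).$$
The least cost is $R_{ZB}(\mathsf S)$, and the least cost with constant $U$ is $R_{EGC}(\mathsf S)$.

We use the ZB theorem in the form of [1, Theorem 2]: for any law $P$, the three joint types $P_{XY_i}$ are achievable whenever $R_j>I(X;U,Y_j)$ for $j=1,2$ and $R_1+R_2>\Gamma(P)$. The last bound is at least the sum of the first two. Hence
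$$\underline R(\mathsf S)\le R(\mathsf S)\le R_{ZB}(\mathsf S)\le R_{EGC}(\mathsf S).\tag{1}$$

**Definition 5 (Ozarow variables).** An *Ozarow variable* for a law of $(X,Y_1,Y_2)$ is a random variable $W$ satisfying the Markov chains
$$Y_1-W-Y_2,\qquad W-X-(Y_1,Y_2),\qquad X-(Y_1,Y_2)-W.$$
A *weak Ozarow variable* for a law of $(X,\mathbf Y)$ is the output $W$ of a channel $\ell(w|y_1,y_2)$ such that $Y_1-W-Y_2$ and, for some real function $\kappa$ and all $w$,
$$\ell(w|Y_1,Y_2)=\mathbb E[\kappa(w,X)\,|\,\mathbf Y]\quad\text{almost surely}.$$

If $Y_{12}=X$, the last identity reads $\ell(w|Y_1,Y_2)=\kappa(w,X)$, so the two notions coincide.

## III. Main Results

**Theorem 1.** For the fair coin:

(a) $\underline R(\mathsf B_\Delta)=\log2$ if $\Delta\ge0.2005$.

(b) $\underline R(\mathsf B_\Delta)>\log2$ if $\Delta<1/5$.

(c) For every $\Delta\in[0.2005,\Delta^*)$ there is a task $\mathsf T$ with
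$$R(\mathsf B_\Delta\otimes\mathsf T)<R(\mathsf B_\Delta)+R(\mathsf T).$$

**Theorem 2.** Let $\mathsf S$ be any task with $\underline R(\mathsf S)=R_{ZB}(\mathsf S)$, and let $P$ be any admissible law of cost $R_{ZB}(\mathsf S)$. Then, for every $u$ of positive probability, the law of $(X,\mathbf Y)$ given $U=u$ has a weak Ozarow variable.

**Theorem 3.** Let $\mathsf S$ have a lossless central decoder and exact side targets $p_{XY_1},p_{XY_2}$. The following are equivalent.

(i) $R(\mathsf S^k\otimes\mathsf T)=kR_{EGC}(\mathsf S)+R(\mathsf T)$ for every $k$ and every task $\mathsf T$.

(ii) Some law of $(X,Y_1,Y_2)$ with marginals $p_{XY_1},p_{XY_2}$ has an Ozarow variable.

In that case, evaluated at the law in (ii), the closed rate region of $\mathsf S$ is
$$R_1\ge I(X;Y_1),\qquad R_2\ge I(X;Y_2),\qquad R_1+R_2\ge H(X)+I(Y_1;Y_2).$$

**Theorem 4.** For every $\Delta\in(0,\Delta^*)$, we have $\underline R(\mathsf B_\Delta)<R_{ZB}(\mathsf B_\Delta)$.

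## IV. Proofs

We first construct a family of companions and bound their optimal sum rates from below. The theorems follow in order. Lemmas 2–6 are proved in the Appendix.

### A. The Companion Task

Let $Q$ be a law of $(G,A_1,A_2)$ such that $Q_G$ has rational entries. Write $A=(A_1,A_2)$ and
$$J(Q)\triangleq I(A_1;A_2)+I(G;A)=H(A_1)+H(A_2)-H(A|G).$$
Let $J_\delta(Q)$ be the infimum of
$$\tfrac1n\big[I(A_1^n;A_2^n)+I(G^n;A^n)\big]$$
over all $n$ and all laws in which $G^n$ is i.i.d. $Q_G$ and the average law of $(G_i,A_i)$ is within total variation $\delta$ of $Q$. Put $J^*(Q)=\lim_{\delta\downarrow0}J_\delta(Q)\le J(Q)$. This is a multi-letter form of the sum-rate expression for the broadcast network of [3].

- *Source:* Choose $q\ge2$ and a map $\gamma$ that sends the uniform law on $\mathbb Z_q$ to $Q_G$. The source $X'$ has independent uniform components. There are two *pads* $V_1,V_2\in\mathbb Z_q^{m+1}$, and a *key* $K_j(a)\in\{1,\dots,N\}$ for each $j=1,2$ and $a\in\mathbb A_j$. Set
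$$\Phi=V_1(0)+V_2(0)+\sum_{l=1}^mV_1(l)V_2(l)\pmod q,\qquad G=\gamma(\Phi).$$
Then $G\sim Q_G$, and $G$ is independent of each single pad.

- *Targets:* Given $X'$, draw the *labels* $A$ from $Q(\cdot|G)$, and let
$$Y_j'=(A_j,V_j,K_j(A_j)),\qquad Y'_{12}=(Y_1',Y_2').$$
The task $\mathsf T_Q$ prescribes the three laws of $(X',Y_i')$ exactly.

- *Cost of the target law:* Put $c=H(V_1,V_2)+2\log N$. Since $A_j$ is independent of $V_j$, and the revealed keys are independent of the labels and pads,
$$I(X';\mathbf Y')=c,\qquad I(Y_1';Y_2')=J(Q).\tag{2}$$
The first identity persists if we append to $\mathbf Y'$ any variables which, jointly with $A$, depend on $X'$ only through $G$.

The keys force the decoders to agree on the labels. The pads let the central decoder learn $G$ while neither side decoder does.

**Lemma 1.** For every $\eta>0$, the integers $m$ and $N$ can be chosen so that $R(\mathsf T_Q)\ge c+J^*(Q)-\eta$.

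*Proof.* Consider any sequence of codes meeting the targets. The pads and keys reported by the decoders are correct except on a vanishing expected fraction of positions. Let $A_1^n,A_2^n$ be the labels reported by the side decoders. Let $\delta_n$ be the expected fraction of positions at which they differ from the labels reported by the central decoder.

Correct actions at a position reveal both pads and two keys. If the labels disagree, they reveal a third key. Since the source is memoryless, Fano's inequality gives
$$H(M)\ge n(c+\delta_n\log N)-o(n).$$
Fano's inequality, the chain rule and Lemma 2 give
$$\begin{aligned}I(M_1;M_2)&\ge I(A_1^n,V_1^n;A_2^n,V_2^n)-o(n)\\&\ge I(A_1^n;A_2^n)+I(V_1^n;V_2^n|A^n)-o(n)\\&\ge I(A_1^n;A_2^n)+I(G^n;A^n)-n\eta_m-o(n),\end{aligned}$$
where $\eta_m\to0$ does not depend on $N$. By the central target, the average law of $(G_i,A_i)$ is within $\delta_n+o(1)$ of $Q$.

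Now $H(M_1)+H(M_2)=H(M)+I(M_1;M_2)$. Distinguishing $\delta_n\ge\delta$ from $\delta_n<\delta$, we get
$$R(\mathsf T_Q)\ge c+\min\{\delta\log N,\ J_{2\delta}(Q)-\eta_m\}$$
for every $\delta>0$. Choose $\delta$ small, and then $m$ and $N$ large. ∎

### B. Proof of Theorem 1

We use the alphabet $\{-1,1\}$ for the coin.

- *Setup:* Let $\rho=0.198$, and define a law of $(G,X,Y_1,Y_2)$ as follows. With probability $\rho$, $G=0$ and $X=Y_1=Y_2$ is uniform. For each $s=\pm1$, $G=s$ with probability $(1-\rho)/2$, and then $(X,Y_1,Y_2)$ equals
$$(s,s,s),\qquad(-s,s,-s),\qquad(-s,-s,s)$$
with probabilities $\frac12,\frac14,\frac14$. Thus $X$ is uniform and independent of $G$, and $\Pr(Y_j\ne X)=(1-\rho)/4=0.2005$. Let $Q$ be the law of $(G,Y_1,Y_2)$. Lemma 3 shows that $J^*(Q)=J(Q)$.

- *Joint code:* Given the independent sources $X$ and $X'$, draw $(Y_1,Y_2)$ from the above law conditioned on $(X,G)$. Use $(Y_1,Y_2)$ also as the labels of $\mathsf T_Q$, and put $Y_{12}=X$. This law is admissible for $\mathsf B_\Delta\otimes\mathsf T_Q$ when $\Delta\ge0.2005$. By (2), its cost with constant $U$ is $\log2+c+J(Q)$. Lemma 1 yields
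$$R(\mathsf B_\Delta\otimes\mathsf T_Q)\le R(\mathsf T_Q)+\log2+\eta.\tag{3}$$
Lemma 4 with constant $W$ gives $\underline R(\mathsf B_\Delta)\ge\log 2$, so (a) follows. By [11], $R(\mathsf B_\Delta)>\log2$ for $\Delta<\Delta^*$. Taking $\eta$ small in (3) proves (c).

- *Converse:* Consider codes of length $n$ for $\mathsf B_\Delta^k\otimes\mathsf T$, and number the $\nu=nk$ coin samples by $i$. Fix $\epsilon\in(0,1/6)$. Generate $W_1,\dots,W_\nu\in\{-1,1\}$ successively. Put
$$C_i=(X'^n,W^{i-1},X_{i+1}^\nu),\qquad s_i=Y_{1,i}+Y_{2,i},$$
$$a_i=\tfrac12\mathbb E[s_i|C_i],\qquad\mu_i=\mathbb E[X_i|C_i],\qquad h_i=s_i-a_i.$$
Given both sources and $W^{i-1}$, let $W_i$ have mean $\epsilon h_i$. Then $\mathbb E[W_i|C_i]=\epsilon a_i$.

  Telescoping $H(W^i,X_{i+1}^\nu|X'^n)$ over $i$ gives
$$H(W^\nu|X'^n)=\nu\log2+\sum_i\big[H(W_i|C_i)-H(X_i|C_i)\big].$$
A sign with mean $\mu$ has entropy $\log2-\mu^2/2+O(\mu^4)$, and never more than $\log2-\mu^2/2$. Therefore
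$$\begin{aligned}H(W^\nu|X'^n)&\ge\sum_i\mathbb E\big[\log2+\tfrac12\mu_i^2-\tfrac12\epsilon^2a_i^2\big]-O(\nu\epsilon^4),\\H(W^\nu|X^\nu,X'^n)&\ge\sum_i\mathbb E\big[\log2-\tfrac12\epsilon^2h_i^2\big]-O(\nu\epsilon^4),\\H(W^\nu|M_j)&\le\sum_i\mathbb E\big[\log2-\epsilon^2Y_{j,i}h_i+\tfrac12\epsilon^2\big]+O(\nu\epsilon^3).\end{aligned}$$
The last line bounds the entropy by the cross-entropy with $(1+\epsilon Y_{j,i}w)/2$. All implied constants are absolute. Since $s_ih_i-h_i^2/2=1+Y_{1,i}Y_{2,i}-a_i^2/2$, Lemma 4 gives
$$\begin{aligned}H(M_1)+H(M_2)\ge{}&nR(\mathsf T)+\nu\log2-O(\nu\epsilon^3)-o(n)\\&+\sum_i\mathbb E\big[\tfrac12\mu_i^2+\epsilon^2(Y_{1,i}Y_{2,i}-a_i^2)\big].\end{aligned}\tag{4}$$

  Condition on $C_i$ and drop the index. Let $d=\Pr(Y_1\ne X)+\Pr(Y_2\ne X)$ and $e=\Pr(Y_1\ne Y_2)$. Then $e\le d$, $|a|\le d+|\mu|$ and $e\le1-|a|$. It follows that
$$2e+a^2\le\tfrac52(d+|\mu|).$$
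Indeed, if $|a|\le\frac12$, use $a^2\le|a|/2$. Otherwise, use $2(1-|a|)+a^2\le\frac52|a|$.

  Now $\mathbb E[Y_1Y_2]=1-2e$ and $\frac12\mu^2-\frac52\epsilon^2|\mu|\ge-\frac{25}8\epsilon^4$. The average of $d$ is at most $2\Delta+o(1)$. Hence (4) gives
$$\underline R(\mathsf B_\Delta)\ge\log2+\epsilon^2(1-5\Delta)-O(\epsilon^3),$$
and a small $\epsilon$ proves (b). ∎

### C. Proof of Theorem 2

Suppose that the law $P^u$ of $(X,\mathbf Y)$ given $U=u$ has no weak Ozarow variable.

- *Setup:* Apply Lemma 5 to $P^u$ and call the resulting variable $G$. It is uniform, independent of $X$, and satisfies $X-\mathbf Y-G$. Hence
$$I(X;\mathbf Y|G)=I(X;\mathbf Y)\quad\text{under }P^u.\tag{5}$$
Let $Q$ be the law of $(G,Y_1,Y_2)$. Lemma 6 with constant $B$, together with Lemma 5, shows that
$$\xi\triangleq J^*(Q)-I_Q(G;A)>0.$$

- *Joint code:* In $\mathsf S^k\otimes\mathsf T_Q$, draw each $U_l$ from $X_l$ according to $P$, and use $U^k$ as the common variable. At the first $l$ with $U_l=u$, draw $\mathbf Y_l$ from $P^u(\cdot|X_l,G)$ and use its side actions as the labels of $\mathsf T_Q$. If there is no such $l$, draw the labels separately from $Q(\cdot|G)$. Draw every other $\mathbf Y_l$ from $P(\cdot|X_l,U_l)$. This law is admissible because $G$ and $X$ are independent under $P^u$.

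- *Performance analysis:* Given $U^k$, the unselected samples are independent of each other, of the selected sample and of the companion. By (2) and (5), the first two terms of the cost total $c+k[I(X;U)+I(X;U,\mathbf Y)]$. In the third term, the selected sample and the companion together contribute only $J(Q)$. The cost is thus
$$k\Gamma(P)+c+I_Q(G;A)+(1-P_U(u))^kI_Q(A_1;A_2).$$
By Lemma 1,
$$R(\mathsf S^k\otimes\mathsf T_Q)-R(\mathsf T_Q)\le kR_{ZB}(\mathsf S)-\xi+\eta+(1-P_U(u))^kI_Q(A_1;A_2).$$
For small $\eta$ and large $k$, this contradicts $\underline R(\mathsf S)=R_{ZB}(\mathsf S)$. ∎

### D. Proof of Theorem 3

Assume (i). Then all four quantities in (1) are equal, so a law attaining $R_{EGC}(\mathsf S)$ also attains $R_{ZB}(\mathsf S)$. By Theorem 2 it has a weak Ozarow variable. This is an Ozarow variable because $Y_{12}=X$.

Assume (ii). We use the argument of [8], [9] through Lemma 4. Pass each of the $\nu=nk$ source samples through the channel $P_{W|X}$. The law of $(W,Y_j)$ depends only on the target $p_{XY_j}$. By concavity of conditional entropy, $H(W^\nu|M_j)\le\nu H(W|Y_j)+o(n)$. Lemma 4 gives
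$$\underline R(\mathsf S)\ge H(X)+I(W;Y_1)+I(W;Y_2)-I(W;X).$$
The last two Markov chains of Definition 5 give $I(W;X)=I(W;Y_1,Y_2)$. By the first chain, the right side then equals $H(X)+I(Y_1;Y_2)\ge R_{EGC}(\mathsf S)$. Together with separate coding, this proves (i) and the sum-rate bound.

The individual bounds are the point-to-point converses [3]. The ZB theorem with constant $U$ achieves the stated region. ∎

### E. Proof of Theorem 4

We use the alphabet $\{0,1\}$. We first identify an optimal ZB law. It is a random complementation of a law with $X=Y_1\vee Y_2$, a construction in the spirit of [6].

- *Setup:* For $t\in(0,\sqrt2)$, put $D=2(1+t)(2+2t+t^2)$. Let $(Y_1^*,Y_2^*)$ have the law
$$P_{00}=\frac{2(1+t)(2+t)}D,\qquad P_{01}=P_{10}=\frac{t^2(2+t)}D,\qquad P_{11}=\frac{2t}D,$$
and let $X^*=Y_1^*\vee Y_2^*$. The side distortion $P_{01}$ tends to $0$ and $\Delta^*$ at the two ends of the interval, so we can fix $t$ with $P_{01}=\Delta$. Since $t^2<2$, we have $P_{00}P_{11}>P_{01}^2$.

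- *Optimality within ZB:* Put
$$\theta=t^2/2,\qquad Z=\frac{2+2t+t^2}{2(1+t)},\qquad\omega(x,y_1,y_2)=\theta^{\mathbf 1(x\ne y_1)+\mathbf 1(x\ne y_2)}.$$
Then $1+\theta\le Z^2\le2$ and $\sqrt{Z^2-1}+\theta=tZ$. We claim that every law of $(X,Y_1,Y_2)$ satisfies
$$H(X)-I(Y_1;Y_2)+\mathbb E\log\omega\le2\log Z.\tag{6}$$

  Let $f,g$ be the laws of $Y_1,Y_2$. Complementing all three bits if necessary, assume $g_1\le\frac12$. Put $v=\theta g_0+g_1$, $r_1=v/Z^2$ and $r_0=1-r_1$. Then $\theta^2\le r_1/r_0\le1$. Using $H(X)\le-\mathbb E\log r_X$ and Jensen's inequality, the left side of (6) is at most
$$\log\sum_{y_1}f_{y_1}\sum_{y_2}g_{y_2}\max_x\frac{\omega(x,y_1,y_2)}{r_x}.$$
The maximum is attained at $x=y_1\vee y_2$. For $y_1=1$, the inner sum is $v/r_1=Z^2$. For $y_1=0$, it is
$$\frac{Z^2}{1-\theta}\Big[1+\theta-\frac{Z^2-1}{Z^2-v}-\frac{\theta^2}v\Big].$$
By Cauchy–Schwarz, the two subtracted fractions total at least $t^2=2\theta$. So this sum is also at most $Z^2$, which proves (6).

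  The starred law satisfies $P_{y_1y_2}=f_{y_1}g_{y_2}\,\omega/(Z^2P_{X^*}(x))$ at $x=y_1\vee y_2$, so it attains equality in (6). Applying (6) for each value of $U$, and using a fair complementation of the starred law to attain the bound, we get
$$R_{ZB}(\mathsf B_\Delta)=2\log2-H(X^*)+I(Y_1^*;Y_2^*).\tag{7}$$

- *Joint code:* Obtain $F$ from Lemma 5 for the starred law with $Y_{12}=X^*$. Let $B$ be an independent fair bit. Put $G=(B,F)$ and $A_j=Y_j^*\oplus B$, and let $Q$ be the law of $(G,A)$.

  In $\mathsf B_\Delta\otimes\mathsf T_Q$, draw the starred variables given $F$, independently of the coin $X$. Set $U=X\oplus X^*\oplus B$, $Y_j=A_j\oplus U$ and $Y_{12}=X$. This law is admissible. The bit $U$ is independent of $(X',\mathbf Y')$, and $I(X,X';U)=\log2-H(X^*)$. By (2) and Lemma 1,
$$\underline R(\mathsf B_\Delta)\le2\log2-H(X^*)+J(Q)-J^*(Q).\tag{8}$$

- *Performance analysis:* We have
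$$J(Q)=I(Y_1^*;Y_2^*)+I(B;A_1)+I(B;A_2)+I(F;A|B).$$
If the theorem failed, (7) and (8) would therefore give the hypothesis of Lemma 6. Take the variable $W$ of that lemma, fix a value $w$ of positive probability, and put $\alpha_y=\Pr(W=w|A_1=y)$. By the chain $W-A_1-B$, these numbers do not change when we also condition on $B$.

  Condition on $B=0$. By Lemma 5, $\Pr(W=w|Y_1^*,Y_2^*)$ is a function $\kappa_{X^*}$ of $X^*$. Independence of $Y_1^*,Y_2^*$ given $W=w$ means
$$\kappa_0\kappa_1P_{00}P_{11}=\kappa_1^2P_{01}^2.$$
So either $\kappa_1=0<\kappa_0$ or $0<\kappa_0<\kappa_1$. Here $\alpha_1=\kappa_1$, while $\alpha_0$ lies strictly between $\kappa_0$ and $\kappa_1$. Hence
$$\alpha_1=0<\alpha_0\qquad\text{or}\qquad0<\alpha_0<\alpha_1.$$
Conditioning on $B=1$ gives the same alternative with $\alpha_0$ and $\alpha_1$ exchanged. The two are incompatible. ∎

## V. Appendix

The next lemma uses the inner-product extractor of Chor and Goldreich [14].

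**Lemma 2.** For the source of Section IV-A and any $A^n$ jointly distributed with it,
$$I(G^n;A^n)\le I(V_1^n;V_2^n|A^n)+n\eta_m,\qquad\eta_m=\frac{4q\,\big(3+\log(|\mathbb A_1||\mathbb A_2|)\big)}{m\log2}.$$

*Proof.* First let $(V_1,V_2)$ have an arbitrary law, at divergence $d$ from the uniform law. Let $f_1,f_2$ be the densities of its marginals with respect to the uniform laws, and put $\lambda=2^{m/4}$. We have $\mathbb E[\log f_j(V_j)]^+\le\mathbb E\log f_j(V_j)+1$, and the two marginal divergences total at most $d$. By Markov's inequality,
$$\Pr(f_1(V_1)>\lambda)+\Pr(f_2(V_2)>\lambda)\le\frac{d+2}{\log\lambda}.$$
The truncated densities $f_j\mathbf 1(f_j\le\lambda)$ have squared $L^2$ norm at most $\lambda$.

For $b\not\equiv0\pmod q$, the kernel $e^{2\pi\mathrm ibuv/q}$ has operator norm $\sqrt{\gcd(b,q)/q}\le2^{-1/2}$ on $L^2$ of the uniform law on $\mathbb Z_q$. So each nontrivial character of $\Phi$, viewed as a kernel in the two pads, has norm at most $2^{-m/2}$. Let $P'$ be the law of $\Phi$ under the product of the marginals. Fourier inversion gives
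$$\max_\phi P'(\phi)\le\frac1q+2^{-m/2}\lambda+\frac{d+2}{\log\lambda}\le\frac1q+\frac{d+3}{\log\lambda}.$$
By data processing,
$$\log q-H(\Phi)=D(P_\Phi\|P')+\mathbb E\log\big(qP'(\Phi)\big)\le I(V_1;V_2)+\frac{q(d+3)}{\log\lambda}.$$

Apply this at position $i$, conditionally on $(A^n,V_1^{i-1},V_2^{i-1})$, and sum over $i$. The left sides total at least $I(\Phi^n;A^n)\ge I(G^n;A^n)$. The mutual informations total at most $I(V_1^n;V_2^n|A^n)$. The expected divergences total $I(V_1^n,V_2^n;A^n)\le n\log(|\mathbb A_1||\mathbb A_2|)$. ∎

**Lemma 3.** The law $Q$ of Section IV-B satisfies $J^*(Q)=J(Q)$.

*Proof.* Under $Q$, the labels are uniform signs with correlation $\rho$. The same law arises if $W$ is a uniform sign and, given $W$, the labels are independent with mean $\sqrt\rho\,W$.

*Step 1.* We show that every function $\psi(A)\ge0$ satisfies
$$\mathbb E\sqrt{\mathbb E[\psi|G]}\le\mathbb E\sqrt{\mathbb E[\psi|W]}.\tag{9}$$
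Normalize $\psi=1+a_1A_1+a_2A_2+bA_1A_2$, and put $a=(a_1+a_2)/2$. Nonnegativity gives $2|a|\le1+b\le2$. Let
$$x=\sqrt{1+b},\qquad y=\tfrac12\big(\sqrt{1+a}+\sqrt{1-a}\big),$$
so that $a^2=4y^2(1-y^2)$. The left side of (9) is $L=\rho x+(1-\rho)y$. The square of the right side is the larger root of $z(1+\rho b-z)=\rho a^2$. It therefore suffices to show $L^2(1+\rho b-L^2)\ge\rho a^2$, that is,
$$(1-\rho)L^2\big[1-y^2+\rho(x-y)^2\big]\ge4\rho y^2(1-y^2).\tag{10}$$

If $x\ge y$, then $L\ge y$, and (10) follows from $1-\rho\ge4\rho$. Otherwise write $x=(1-\tau)y$ with $0<\tau\le1$, so that $L=(1-\rho\tau)y$. From $4a^2\le x^4$ we get
$$16(1-y^2)\le(1-\tau)^4y^2\le L^2.$$
Hence
$$L^2\big[1-y^2+\rho\tau^2y^2\big]\ge y^2(1-y^2)\big[1-2\rho\tau+16\rho\tau^2\big]\ge y^2(1-y^2)\Big(1-\frac\rho{16}\Big).$$
Finally, $(1-\rho)(1-\rho/16)=0.79207525>0.792=4\rho$. This proves (9).

*Step 2.* Work under the $n$-fold product law, and let $f(A_1^n),g(A_2^n)\ge0$ have mean one. By (9), we may replace $G_i$ by $W_i$ one coordinate at a time, holding the other conditioning variables fixed. This gives
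$$\mathbb E\sqrt{\mathbb E[fg|G^n]}\le\mathbb E\sqrt{\mathbb E[f|W^n]\,\mathbb E[g|W^n]}\le1.\tag{11}$$

*Step 3.* Let $P$ be a law in the definition of $J_\delta(Q)$. At each position where $Q(G_i,A_i)=0$, replace $A_i$ by a permitted pair. This affects an expected fraction at most $\delta$ of the positions. It changes the normalized entropies by amounts that vanish with $\delta$, uniformly in $n$. So we may assume $P\ll Q^n$, with average law within $2\delta$ of $Q$.

Let $f,g$ be the densities of $P_{A_1^n},P_{A_2^n}$ with respect to the uniform law. The variational formula for divergence gives
$$D(P\|Q^n)\ge\mathbb E_P\log(fg)-\mathbb E\log\mathbb E_{Q^n}[fg|G^n]\ge\mathbb E_P\log(fg).$$
The last step uses Jensen's inequality, (11), and the fact that $G^n$ has the same law under $P$ and $Q^n$. Rearranging,
$$H(A_1^n)+H(A_2^n)-H(A^n|G^n)\ge2n\log2+\sum_i\mathbb E_P\log Q(A_i|G_i).$$
After division by $n$, the right side tends to $J(Q)$ as $\delta\to0$. ∎

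**Lemma 4.** Let $\mathsf S$ have a lossless central decoder. Consider a sequence of length-$n$ codes meeting the requirements of $\mathsf S^k\otimes\mathsf T$, with sources $X^\nu$ and $X'^n$, where $\nu=nk$. For any finite $W$ jointly distributed with the sources,
$$\begin{aligned}H(M_1)+H(M_2)\ge{}&nR(\mathsf T)+\nu H(X)+H(W|X'^n)+H(W|X^\nu,X'^n)\\&-H(W|M_1)-H(W|M_2)-o(n).\end{aligned}$$

*Proof.* Apply the ZB theorem to the block source $X'^n$, with common variable $W$ and side actions $M_1,M_2$. Follow it by the given decoders. As $n$ grows, the resulting codes meet the requirements of $\mathsf T$, so
$$nR(\mathsf T)\le I(X'^n;W)+I(X'^n;W,M)+I(M_1;M_2|W)+o(n).$$
Subtract this from the identity
$$H(M_1)+H(M_2)=I(X'^n;M)+H(M|X'^n)+I(M_1;M_2),$$
and use
$$I(M_1;M_2)-I(M_1;M_2|W)=I(W;M_1)+I(W;M_2)-I(W;M).$$
Up to $o(n)$, the difference $H(M_1)+H(M_2)-nR(\mathsf T)$ is then at least
$$H(M|X'^n)+H(W|X'^n)+H(W|M,X'^n)-H(W|M_1)-H(W|M_2).$$
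The first term is at least $\nu H(X)-o(n)$ by Fano's inequality. The third is at least $H(W|X^\nu,X'^n)$, because $M$ is a function of the sources. ∎

**Lemma 5.** Every law of $(X,\mathbf Y)$ can be extended by a uniform variable $F$, independent of $X$ and with $X-\mathbf Y-F$, that has the following property. Suppose that $W$, jointly distributed with $(F,Y_1,Y_2)$, is independent of $F$ and satisfies $F-(Y_1,Y_2)-W$ and $Y_1-W-Y_2$. Then the channel $\ell=P_{W|Y_1Y_2}$ defines a weak Ozarow variable.

*Proof.* Let $h_1,\dots,h_r$, with $r\ge1$ and $|h_l|\le1$, span the kernel of the map $h\mapsto\mathbb E[h(\mathbf Y)|X]$. For $l\le r$ and $s=\pm1$, put
$$\Pr\big(F=(l,s)\,\big|\,X,\mathbf Y\big)=\frac{1+s\,h_l(\mathbf Y)}{2r}.$$
Then $F$ is uniform and independent of $X$. The assumptions on $W$ give $\mathbb E[\ell(w|Y_1,Y_2)h_l(\mathbf Y)]=0$ for all $l$ and $w$. Thus $\ell(w|\cdot)$ is orthogonal to the kernel. It therefore lies in the range of the adjoint map $\kappa\mapsto\mathbb E[\kappa(X)|\mathbf Y]$. ∎

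The last lemma is a conditional form of Ahlswede's wringing argument [7].

**Lemma 6.** Let $G=(B,F)$, and suppose that
$$J^*(Q)\le I(B;A_1)+I(B;A_2)+I(F;A|B).$$
Then $Q$ can be extended by a finite variable $W$ satisfying
$$A_1-(W,B)-A_2,\qquad W-A_1-B,\qquad F-(A,B)-W,\qquad W-B-F.$$

*Proof.* The quantity minimized in $J_\delta(Q)$, before division by $n$, equals
$$I(A_1^n;A_2^n|B^n)+I(B^n;A_1^n)+I(B^n;A_2^n)+I(F^n;A^n|B^n).$$
Since $G^n$ is i.i.d., each of the last three terms is at least $n$ times its value at the average letter law. Write $\bar H$ for entropies under that law. For every small $\epsilon>0$, the hypothesis therefore supplies a law, with average within $\epsilon$ of $Q$, such that
$$I(A_1^n;A_2^n|B^n)\le n\epsilon,\tag{12}$$
$$H(B^n|A_1^n)\ge n\big(\bar H(B|A_1)-\epsilon\big),\tag{13}$$
$$H(F^n|A^n,B^n)\ge n\big(\bar H(F|A,B)-\epsilon\big).\tag{14}$$
Taking independent copies, we may assume $n\ge1/\epsilon$. Reorder the coordinates by an independent uniform permutation $\Pi$. Then (12)–(14) hold conditionally on $\Pi$, all indices play symmetric roles, and each letter has the average law.

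Put $l=\lfloor(1-\sqrt\epsilon)n\rfloor$. By (12), $I(A_1^n;A_2^n|B^l,\Pi)=O(n\sqrt\epsilon)$. By the chain rule, some $j\le\lceil\epsilon^{1/4}n\rceil\le l$ satisfies
$$I(A_{1,j};A_{2,j}|B^l,A_1^{j-1},\Pi)=O(\epsilon^{1/4}).$$
Let $W$ consist of $\Pi$, $A_1^{j-1}$ and all $B_i$ with $i\le l$, $i\ne j$. The first Markov chain then holds approximately at letter $j$. We check the other three.

- The numbers $H(B_i|A_1^n,B^{i-1},\Pi)$ are nonincreasing in $i$ and at most $\bar H(B|A_1)$. By (13), the $l$th is at least $\bar H(B|A_1)-\sqrt\epsilon$. By symmetry, it is a lower bound on $H(B_j|W,A_{1,j})$. Hence $I(W;B_j|A_{1,j})\le\sqrt\epsilon$.
- By (14), $H(F_j|A^n,B^n,\Pi)\ge\bar H(F|A,B)-\epsilon$. Hence $I(F_j;W|A_{1,j},A_{2,j},B_j)\le\epsilon$.
- Given $(B^n,\Pi)$, the variables $F_j,\dots,F_n$ are independent. By symmetry,
$$I(F_j;W|B_j)\le I(F_j;A_1^{j-1}|B^n,\Pi)\le\frac{(j-1)\log|\mathbb A_1|}{n-j+1}=O(\epsilon^{1/4}).$$

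By the support lemma, we may replace $W$ by a variable on an alphabet of fixed size, preserving the letter law and these four conditional mutual informations. Let $\epsilon\to0$ along a convergent subsequence. ∎
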